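# One test point for the degenerate Celis-Dennis-Tapia problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the *Celis-Dennis-Tapia (CDT) problem*, in which a quadratic function is minimized subject to two ellipsoidal constraints. Under Slater's condition, Bomze and Overton gave copositivity conditions for local optimality at Karush-Kuhn-Tucker points where both constraints are binding. They also characterized global optimality in the degenerate case, where the constraint gradients are parallel. We give a short, self-contained proof of both theorems. In the degenerate case, the local and the global necessary condition come from a single computation: the objective is evaluated at one explicit feasible point per direction.

**Key words:** Copositive matrices, non-convex optimization, second-order optimality condition, trust region problem, Yuan's lemma

## 1 Introduction

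The *Celis-Dennis-Tapia (CDT) problem* [CDT85] asks for the minimum of a possibly non-convex quadratic function on the common part of two ellipsoids. Unlike in the trust region problem, the Hessian of the Lagrangian need not be positive semidefinite (psd) at a global solution; see [AZ09, PY97, Yua90]. Bomze and Overton [BO15] developed optimality conditions based on copositivity instead. Their main results are a pair of conditions for local optimality [BO15, Thm.2.6] and a characterization of global optimality at *degenerate* points, where the two ellipsoids are tangent [BO15, Thm.2.5].

The hard part of both results is necessity at a degenerate point, where one multiplier pair must be found that serves all relevant directions. In [BO15], the global condition is derived from cubic optimality criteria and a lemma of Yuan [Yua90]. The local condition is derived separately, from a curvature analysis of planar sections and a conic version of that lemma [JLL09]. At a degenerate point, the local condition also follows from results of Baccari and Trad [BT05] and Haeser [Hae17]. These combine the conic lemma with general second-order theory under the Mangasarian-Fromovitz constraint qualification.

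Our purpose is to replace these arguments by one exact computation (Theorem 2.1) which yields both conditions. We then obtain the two theorems of Bomze and Overton in full, as Theorems 2.2 and 2.3. Everything needed is proved here, including Yuan's lemma and the standard cases for which [BO15] refers to the literature.

We write $^\top$ for transposition, $\|\cdot\|$ for the Euclidean norm, $I_n$ for the identity matrix and $o$ for the zero vector. Given a cone $\Gamma\subseteq\mathbb R^n$, a symmetric matrix $S$ is *$\Gamma$-copositive* if $d^\top Sd\ge0$ on $\Gamma$, and *strictly $\Gamma$-copositive* if $d^\top Sd>0$ on $\Gamma\setminus\{o\}$.

As in [BO15], the problem is taken in the form

$$\min\{f(x): r(x)\le0 \text{ and } s(x)\le0\}, \tag{1}$$

where

$$f(x)=\tfrac12x^\top Qx+q^\top x,\qquad r(x)=\tfrac12(\|x\|^2-1),\qquad s(x)=\tfrac12(\|A^\top x-a\|^2-1).$$

Here $Q$ is a symmetric $n\times n$ matrix, $A$ is an $n\times m$ matrix, $q\in\mathbb R^n$ and $a\in\mathbb R^m$. Slater's condition is assumed throughout: $r(\hat x)<0$ and $s(\hat x)<0$ for some $\hat x$. We do not need the assumption of [BO15] that $A$ has rank $n$.

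Both theorems concern a point $\bar x$ of

$$B=\{x\in\mathbb R^n: r(x)=s(x)=0\}.$$

The gradients of $f$, $r$ and $s$ there are $\bar g=Q\bar x+q$, $\bar x$ and $\bar y=A(A^\top\bar x-a)$, and for every $d\in\mathbb R^n$,

$$\left.\begin{aligned}
f(\bar x+d)-f(\bar x)&=\bar g^\top d+\tfrac12d^\top Qd,\\
r(\bar x+d)&=\bar x^\top d+\tfrac12\|d\|^2,\\
s(\bar x+d)&=\bar y^\top d+\tfrac12\|A^\top d\|^2.
\end{aligned}\ \right\} \tag{2}$$

The point $\bar x\in B$ is *degenerate* if $\bar x$ and $\bar y$ are linearly dependent. In that case $\bar y=\alpha\bar x$ with $\alpha>0$, because (2) shows that $\bar x^\top d$ and $\bar y^\top d$ are both negative for $d=\hat x-\bar x$.

## 2 Optimality Conditions

### 2.1 Cones and multipliers

The *polyhedral tangent cone* at $\bar x\in B$ and its *reduced* version are

$$\Gamma(\bar x)=\{d:\bar x^\top d\le0,\ \bar y^\top d\le0\},\qquad \Gamma_{\rm red}(\bar x)=\{d\in\Gamma(\bar x):\bar g^\top d=0\}.$$

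We call $\bar x\in B$ a *Karush-Kuhn-Tucker (KKT) point* if there is a *multiplier pair* $(\bar u,\bar v)\in\mathbb R^2_+$ with

$$\bar g+\bar u\bar x+\bar v\bar y=o. \tag{3}$$

The corresponding Hessian of the Lagrangian is $H(\bar u,\bar v)=Q+\bar uI_n+\bar vAA^\top$. If the lines of (2) are added with weights $1,\bar u,\bar v$, the linear terms cancel. Hence

$$\bar x+d\ \text{ feasible}\quad\Longrightarrow\quad d\in\Gamma(\bar x)\ \text{ and }\ f(\bar x+d)-f(\bar x)\ge\tfrac12d^\top H(\bar u,\bar v)d. \tag{4}$$

At a degenerate KKT point, (3) reads $\bar g=-\lambda\bar x$ with $\lambda:=\bar u+\alpha\bar v=\|\bar g\|$. The multiplier pairs are therefore $((1-t)\lambda,\,t\lambda/\alpha)$ for $t\in[0,1]$, and their Hessians are

$$H_t:=Q+(1-t)\lambda I_n+\frac{t\lambda}{\alpha}AA^\top=(1-t)H_0+tH_1. \tag{5}$$

The value $\lambda=0$ is allowed everywhere below.

### 2.2 Two quadratic forms

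To select $t$ we use Yuan's lemma [Yua90, Lemma 2.3], which has the following direct proof.

**Lemma 2.1** *Let $S_0$ and $S_1$ be symmetric $n\times n$ matrices with*

$$\max\{d^\top S_0d,\ d^\top S_1d\}\ge0\quad\text{for all } d\in\mathbb R^n. \tag{6}$$

*Then $S_t:=(1-t)S_0+tS_1$ is psd for some $t\in[0,1]$.*

**Proof.** For $i=0,1$, let $K_i$ be the cone of all $d$ for which $d^\top S_id$ attains the maximum in (6), and put

$$T_i=\{t\in[0,1]: S_t\text{ is }K_i\text{-copositive}\}.$$

The set $T_i$ is closed, and it contains $i$ by (6).

Suppose that some $t\in[0,1]$ lies in neither set, and pick $d_i\in K_i$ with $d_i^\top S_td_i<0$ for $i=0,1$. As $K_1=-K_1$, we may assume that $d_0^\top S_td_1\le0$. Expanding the quadratic form then gives $z^\top S_tz<0$ for every $z$ on the segment from $d_0$ to $d_1$. Now $z^\top(S_0-S_1)z$ is non-negative at $d_0$ and non-positive at $d_1$, so it vanishes at some $z$ on this segment. There $z^\top S_0z=z^\top S_1z=z^\top S_tz<0$, contradicting (6).

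Thus the non-empty closed sets $T_0$ and $T_1$ cover the interval $[0,1]$, and so they share a point $t$. Since $K_0\cup K_1=\mathbb R^n$, the matrix $S_t$ is psd. $\square$

Arguing by continuity along the pencil is Yuan's idea. His proof works with eigenvectors for the smallest eigenvalue (see also [PT07]), which the choice of sign above makes unnecessary. Covering an interval by two closed sets is a familiar device in proofs of minimax theorems, as in [Joo80].

### 2.3 The test point

The next theorem covers global optimality ($\kappa=0$) together with optimality within distance $1/\kappa$ ($\kappa>0$).

**Theorem 2.1** *Let $\bar x\in B$ be a degenerate KKT point of (1) and let $\kappa\ge0$. Suppose that $f(x)\ge f(\bar x)$ for all feasible $x$ with $\kappa\|x-\bar x\|\le1$. Then*

$$S_t:=H_t+\kappa^2\lambda\,\bar x\bar x^\top\quad\text{is psd for some } t\in[0,1]. \tag{7}$$

**Proof.** Given $d$ with $\bar x^\top d\ne0$, put

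$$\mu=\max\Big\{\|d\|^2,\ \frac{\|A^\top d\|^2}{\alpha}\Big\}+\kappa^2(\bar x^\top d)^2,\qquad \tau=-\frac{2\,\bar x^\top d}{\mu},\qquad x=\bar x+\tau d. \tag{8}$$

Then $\tau\ne0$ and $\tau\,\bar x^\top d=-\tau^2\mu/2$. Since $\bar y=\alpha\bar x$ and $\bar g=-\lambda\bar x$ with $\lambda\ge0$, the expansions (2) become

$$\begin{aligned}
r(x)&=\tfrac{\tau^2}{2}\big(\|d\|^2-\mu\big)\le0,\\
s(x)&=\tfrac{\tau^2}{2}\big(\|A^\top d\|^2-\alpha\mu\big)\le0,\\
f(x)-f(\bar x)&=\tfrac{\tau^2}{2}\big(d^\top Qd+\lambda\mu\big)=\tfrac{\tau^2}{2}\max\{d^\top S_0d,\ d^\top S_1d\}.
\end{aligned}$$

Moreover,

$$\kappa\|x-\bar x\|=\frac{2\kappa\,|\bar x^\top d|\,\|d\|}{\mu}\le\frac{\|d\|^2+\kappa^2(\bar x^\top d)^2}{\mu}\le1.$$

So $f(x)\ge f(\bar x)$ by hypothesis. This proves the inequality in (6) whenever $\bar x^\top d\neq0$, and hence for all $d$ by continuity. Lemma 2.1 now gives (7). $\square$

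For $\kappa=0$, the point $x$ is the far end of the feasible chord through $\bar x$ along $d$. This is the extremal increment of [BO15, Section 2.2], and chords play the same role for the trust region problem [Sor82]. The ingredient added here is the term $\kappa^2(\bar x^\top d)^2$ in (8). It keeps the test point in the prescribed neighborhood, and because it is itself a quadratic form, Lemma 2.1 still applies on the whole space. We have not found (7) with $\kappa>0$ in earlier work.

### 2.4 Global optimality

We first recover [BO15, Thm.2.5].

**Theorem 2.2** *A degenerate KKT point $\bar x\in B$ is a global solution of (1) if and only if $H_t$ is psd for some $t\in[0,1]$.*

**Proof.** Sufficiency follows from (4). Necessity is Theorem 2.1 with $\kappa=0$. $\square$

### 2.5 Local optimality

Next comes [BO15, Thm.2.6]. The degenerate case of (b) is now immediate. For the other parts we include the classical arguments, by normalized sequences [NW06, Chapter 12] and by parabolic arcs [Ben80].

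**Theorem 2.3** *For any KKT point $\bar x\in B$ of (1), the following hold.*

(a) *If some multiplier pair $(\bar u,\bar v)$ makes $H(\bar u,\bar v)$ strictly $\Gamma_{\rm red}(\bar x)$-copositive, then $\bar x$ is a local solution.*

(b) *If $\bar x$ is a local solution, then some multiplier pair $(\bar u,\bar v)$ makes $H(\bar u,\bar v)$ $\Gamma_{\rm red}(\bar x)$-copositive.*

**Proof.** (a) Otherwise there are feasible points $\bar x+\tau_kd_k$ with objective values below $f(\bar x)$, where $\tau_k\downarrow0$, $\|d_k\|=1$ and, after passing to a subsequence, $d_k\to d\ne o$. From (4) we get $d\in\Gamma(\bar x)$ and $d^\top H(\bar u,\bar v)d\le0$. By (2), $\bar g^\top d_k+\frac{\tau_k}2d_k^\top Qd_k<0$, so $\bar g^\top d\le0$. On the other hand, (3) gives $\bar g^\top d\ge0$. Hence $d\in\Gamma_{\rm red}(\bar x)$, contradicting strict copositivity.

(b) If $\bar x$ is degenerate, Theorem 2.1 applies with $\kappa$ large enough. Take $t$ as in (7). Every $d\in\Gamma_{\rm red}(\bar x)$ satisfies $\lambda\bar x^\top d=-\bar g^\top d=0$, and therefore $d^\top H_td=d^\top S_td\ge0$.

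If $\bar x$ is nondegenerate, let $(\bar u,\bar v)$ be its multiplier pair, and let $d\in\Gamma_{\rm red}(\bar x)$ and $\eta>0$. By linear independence, there is a $w$ with

$$\bar x^\top w=-\|d\|^2-\eta\qquad\text{and}\qquad\bar y^\top w=-\|A^\top d\|^2-\eta.$$

For $x=\bar x+\tau d+\frac{\tau^2}2w$, formulas (2) and (3) give

$$\begin{aligned}
r(x)&=\tau\,\bar x^\top d-\tfrac{\tau^2}2\eta+O(\tau^3),\\
s(x)&=\tau\,\bar y^\top d-\tfrac{\tau^2}2\eta+O(\tau^3),\\
f(x)-f(\bar x)&=\tfrac{\tau^2}2\big(d^\top H(\bar u,\bar v)d+(\bar u+\bar v)\eta\big)+O(\tau^3).
\end{aligned}$$

Since $d\in\Gamma(\bar x)$, the point $x$ is feasible for all small $\tau>0$. Local optimality thus forces $d^\top H(\bar u,\bar v)d+(\bar u+\bar v)\eta\ge0$. Now let $\eta\downarrow0$. $\square$

### 2.6 Summary: the hierarchy recovered

The remaining implications of [BO15, Section 2.7] at a KKT point $\bar x\in B$ follow at once. Write $H=H(\bar u,\bar v)$ for the Hessian at a multiplier pair.

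If $H$ is $\Gamma(\bar x)$-copositive, then $\bar x$ is a global solution by (4). Also, $H$ is psd on $(\bar x-\bar y)^\perp$, because $d$ or $-d$ lies in $\Gamma(\bar x)$ for each $d$ in that subspace. So $H$ has at most one negative eigenvalue.

If $H$ is only $\Gamma_{\rm red}(\bar x)$-copositive, it is still psd on $\{\bar x,\bar y\}^\perp\subseteq\Gamma_{\rm red}(\bar x)$. It then has at most two negative eigenvalues, and at most one if $\bar x$ is degenerate.

## 3 Comparison with earlier proofs

The test point (8) replaces four parts of the argument in [BO15]:

- the cubic criteria for global optimality;
- the construction of feasible trajectories in planar sections, with its case analysis of curvature and osculation;
- the separate treatment of $\bar g=o$;
- the conic extension of Yuan's lemma.

The shortest other route we know to the degenerate case of Theorem 2.3(b) is that of [BT05], in the form of [Hae17, Thm.2]. It starts from the general theorem that, under the Mangasarian-Fromovitz condition, each critical direction has its own multiplier giving non-negative curvature [BS00]. It then passes to the vertices of the multiplier set and applies Yuan's lemma on a cone. The lemma in turn is usually derived from Dines' convexity theorem [Din41] by separation. That route applies to general smooth problems, but it gives only the local condition. Sections 2.2 and 2.3 give both conditions, and they use no second-order theory, duality, separation or spectral argument.

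**Remark 3.1** *Any proof of Theorem 2.2 also proves Lemma 2.1, so the lemma is not a detour.* Indeed, let $S_0,S_1$ satisfy (6). Choose a unit vector $\bar x$, and $\lambda>0$ so large that $P=I_n+(S_1-S_0)/\lambda$ is positive definite. Put

$$\alpha=\frac1{\bar x^\top P^{-1}\bar x},\quad A=(\alpha P)^{1/2},\quad a=A\bar x-\alpha A^{-1}\bar x,\quad Q=S_0-\lambda I_n,\quad q=-S_0\bar x.$$

Then $\bar x\in B$, $\bar y=\alpha\bar x$, $\bar g=-\lambda\bar x$, $H_0=S_0$ and $H_1=S_1$. The point $(1-\varepsilon)\bar x$ is strictly feasible for small $\varepsilon>0$. Applying (4) to $H_0$ and to $H_1$, we see from (6) that $\bar x$ is a global solution. Theorem 2.2 then provides a psd convex combination of $S_0$ and $S_1$.
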